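# A sharp square-root law for the class $\mathcal K$ functions of compatible control barrier functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple control barrier functions (CBFs) can be enforced together only if their conditions admit a common input. The grid algorithm of Tan and Dimarogonas checks this for given class $\mathcal K$ functions and leaves their choice open. We determine how far this choice can be made in advance. Consider a control affine system with a compact convex input set, a compact safe set, and barriers with locally Lipschitz gradients. Suppose that the barrier derivatives are at least $-M$ and, for each fixed input, grow at rate at most $K$ along trajectories. If some class $\mathcal K$ functions give robustness level $\eta>0$, then the single function $\alpha(s)=\sqrt{2K(1+M/\eta)s}$ gives compatibility on the whole safe set, for any number of states, inputs and barriers. For $\eta<M$, planar examples with two barriers show that the exponent and the constant are both optimal. In particular, no locally Lipschitz function can be fixed in advance. We also find the optimal linear gain for sufficiently thin boundary layers, and show that no deterministic sampling method has a sample bound depending only on $K$, $M$ and $\eta$.

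## I. Introduction

Control barrier functions turn state constraints into affine conditions on the input, which are then enforced by a quadratic program [1]. Each condition contains a class $\mathcal K$ function that limits how fast the state may approach the corresponding boundary. With several barriers and bounded inputs the conditions may conflict, and whether they do depends on these functions.

Tan and Dimarogonas [2] proposed a grid refinement algorithm for checking compatibility, and proved that it terminates when the inputs are bounded and the CBFs are robustly compatible. Their definitions ask that suitable class $\mathcal K$ functions *exist*, whereas their algorithm takes them as *given*. A negative answer therefore rejects only one choice. They observe that steep functions reduce the problem to a layer around the safety boundary, and they close by asking how the functions should be determined.

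Related work does not supply a general answer. The certificates in [3] also concern fixed conditions, and explicit choices are known for special structures such as box constraints [4]. Converse theorems for compact safe sets [1], [5] and the multi-barrier construction in [6] yield functions that depend on the instance. In [7], a sufficient function for a soft minimum of barriers is derived from a tube around the boundary. Other methods make the gains, or related relaxation terms, online decision variables [8]–[10]. The distinction between a poor class $\mathcal K$ function and a set that cannot be made invariant is emphasized in [11].

In this paper, we ask for one function that works for *every* family of barriers that admits a given robustness level. Under Assumptions 1 and 2 below, which define $K$ and $M$, we show that

1. the function $\sqrt{2K(1+M/\eta)s}$ works, even if the level $\eta$ is known only on the boundary (Theorem 1);
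2. for $\eta<M$, every function that works is asymptotically at least this large near zero (Theorem 2); and
3. if the level is known on a layer of thickness $\delta\le 2\eta^2/K$, the optimal linear gain in terms of $K,\eta,\delta$ is $\sqrt{K/(2\delta)}$, whereas the domination argument of [2, Sec. IV-A] gives $M/\delta$ (Theorem 3).

For one barrier, a square-root bound is the familiar braking-distance estimate, or Glaeser's inequality [12]. Such roots also appear in barriers for second-order systems, for example in [9]. The difficulty here is that one input must serve barriers whose values lie on arbitrarily many scales. To our knowledge, neither the uniform bound nor its sharp constant was known.

## II. Preliminaries

*Notation:* $L_fh=\nabla h^\top f$ and $L_gh=\nabla h^\top g$. A class $\mathcal K$ function is a continuous, strictly increasing function on $[0,\infty)$ that vanishes at zero. We call $\alpha:\mathbb R\to\mathbb R$ *admissible* if it is locally Lipschitz, strictly increasing and vanishes at zero.

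Consider the system and safe set
$$\dot x=F(x,u):=f(x)+g(x)u,\qquad \mathcal C=\{x\in\mathbb R^n: h_i(x)\ge0,\ i\in\mathcal I\},\tag{1}$$
with $u\in\mathbb U\subset\mathbb R^m$ and $\mathcal I=\{1,\dots,N\}$. Write
$$\ell_i(x,u)=L_fh_i(x)+L_gh_i(x)u.$$

**Assumption 1.** The maps $f$, $g$ and $\nabla h_i$ are locally Lipschitz. The sets $\mathcal C$ and $\mathbb U$ are nonempty and compact, and $\mathbb U$ is convex.

**Assumption 2.** The constants $K,M>0$ satisfy, for all $i\in\mathcal I$, $x\in\mathcal C$ and $u,v\in\mathbb U$,
$$\ell_i(x,u)\ge-M,\qquad \limsup_{t\downarrow0}\frac{\ell_i(x+tF(x,v),u)-\ell_i(x,u)}{t}\le K.$$

Such constants always exist under Assumption 1. For $K$, one can multiply a bound on the speed by a Lipschitz constant of the $\ell_i$ in $x$. Neither constant involves the class $\mathcal K$ functions.

We use $K$ as follows. Let $x(t)\in\mathcal C$ and $u(t)\in\mathbb U$ be continuously differentiable, with $\dot x=\chi F(x,v)$ for some $\chi(t)\in[0,1]$ and $v(t)\in\mathbb U$. Since $\ell_i$ is locally Lipschitz in $x$ and affine in $u$,
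$$\frac{d}{dt}\ell_i(x,u)\le K+L_gh_i(x)\dot u\quad\text{for almost all }t.\tag{2}$$

Following [2], for given functions $\alpha_i$ define
$$r_i(x,u)=\ell_i(x,u)+\alpha_i(h_i(x)),\qquad c(x)=\max_{u\in\mathbb U}\min_{i\in\mathcal I}r_i(x,u).$$

**Definition 1.** The $\alpha_i$ *give compatibility* if $c\ge0$ on $\mathcal C$, and *give level* $\eta$ if $c\ge\eta$ on $\mathcal C$. The barriers are *robustly compatible with level* $\eta>0$ if some admissible $\alpha_i$ give level $\eta$.

In [2] these inequalities are required on an open set containing $\mathcal C$. As $c$ is continuous, a positive level on $\mathcal C$ gives every smaller level on such a set.

**Definition 2.** A class $\mathcal K$ function $\alpha$ is *universal* for $(K,M,\eta)$ if the choice $\alpha_i=\alpha$ gives compatibility for every instance of (1) that satisfies Assumptions 1 and 2 and is robustly compatible with level $\eta$.

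Robust compatibility with level $\eta$ implies the *boundary condition*
$$\forall x\in\mathcal C\ \ \exists u\in\mathbb U:\quad \ell_i(x,u)\ge\eta\ \text{ for all } i \text{ with } h_i(x)=0.\tag{3}$$
We also use the stronger *layer condition* of thickness $\delta>0$,
$$\forall x\in\mathcal C\ \ \exists u\in\mathbb U:\quad \ell_i(x,u)\ge\eta\ \text{ for all } i \text{ with } h_i(x)<\delta.\tag{4}$$

Assumptions 1 and 2 hold from now on. The next two lemmas are standard, the first being the partition of unity argument of [13].

**Lemma 1.** *Let $\mathcal S_i\subseteq\mathcal C$ be closed, and let $\varphi_i(x,u)$ be continuous and affine in $u$. Suppose that for each $x\in\mathcal C$ some $u\in\mathbb U$ satisfies $\varphi_i(x,u)>0$ for all $i$ with $x\in\mathcal S_i$. Then there is a smooth $w:\mathbb R^n\to\mathbb U$ with $\varphi_i(x,w(x))>0$ for all $i$ and all $x\in\mathcal S_i$.*

*Proof.* The sets $O_u=\mathbb R^n\setminus\bigcup_i\{x\in\mathcal S_i:\varphi_i(x,u)\le0\}$, $u\in\mathbb U$, are open and cover $\mathbb R^n$. Each contains the complement of $\mathcal C$, so finitely many $O_{u_j}$ suffice. Take $w=\sum_j\phi_ju_j$ for a smooth partition of unity $\{\phi_j\}$ subordinate to them. ∎

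**Lemma 2.** *Condition (3) implies (4) with any $\eta'\in(0,\eta)$ in place of $\eta$ and some $\delta>0$. Under (4), the functions $\alpha_i(s)=(M+\eta)s/\delta$ give level $\eta$.*

*Proof.* Apply Lemma 1 with $\mathcal S_i=\mathcal C\cap\{h_i=0\}$ and $\varphi_i=\ell_i-\eta'$. On the compact set $\{x\in\mathcal C:\ell_i(x,w(x))\le\eta'\}$ the function $h_i$ is positive, hence at least some $\delta>0$ common to all $i$. This proves the first claim. For the second, use the input in (4). If $h_i(x)\ge\delta$, then $r_i\ge-M+(M+\eta)$. Otherwise $r_i\ge\ell_i\ge\eta$. ∎

The thickness in Lemma 2 can be arbitrarily small for fixed $(K,M,\eta)$, because two boundaries may pass close to each other without meeting. The lemma therefore gives no universal function.

Finally, call a locally Lipschitz feedback $w$ *strictly inward* if $\ell_i(x,w(x))>0$ whenever $x\in\mathcal C$ and $h_i(x)=0$. Such a feedback renders $\mathcal C$ forward invariant. Indeed, a solution that lies in $\mathcal C$ at some time stays there for a further interval, and $\mathcal C$ is closed.

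## III. Proposed solutions

### A. Safe trajectories with slowly varying inputs

Suppose that along one safe trajectory every $\ddot h_i$ is bounded above. The braking-distance estimate then applies to all barriers at once, with the same initial input. The feedback of Lemma 1 gives no uniform bound of this kind, since it may vary arbitrarily fast across a narrow passage. We replace it by an exponentially weighted average of its *future* values.

**Proposition 1.** *Let admissible $\alpha_i$ give level $\eta>0$, and let $\kappa>K/\eta$. There is a smooth $w:\mathbb R^n\to\mathbb U$ such that, for every $x_0\in\mathcal C$, the system*
$$\dot x=F(x,u),\qquad \dot u=\kappa\,(u-w(x))\tag{5}$$
*has a solution with $x(0)=x_0$ that satisfies $x(t)\in\mathcal C$, $u(t)\in\mathbb U$ and $r_i(x(t),u(t))>0$ for all $i$ and all $t\ge0$.*

Treating the input as a state is the idea behind integral CBFs [14]. Here the input equation is unstable, and we select a bounded solution by a Lyapunov–Perron formula. Lipschitz regularity of *optimal* controls is classical under independence conditions on the active constraints [15], [16]. What we need is an explicit rate that does not depend on the $\alpha_i$.

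*Proof.* Fix $\eta'\in(K/\kappa,\eta)$. Lemma 1 gives a smooth $w$ with $r_i(x,w(x))>\eta'$ on $\mathcal C$. Let $\Gamma$ be a common Lipschitz constant of the $\alpha_i$ on the intervals $[0,\max_{\mathcal C}h_i]$. Choose $\varepsilon>0$ so small that
$$\sigma:=\kappa\eta'-K-(\kappa+\Gamma)\varepsilon>0.$$

*Step 1: an auxiliary system.* Define
$$\chi(x,u)=\min\Big\{1,\max\big\{0,\varepsilon^{-1}\min_i r_i(x,u)\big\}\Big\}.$$
On $\mathbb R^n\times\mathbb R^m$, consider the locally Lipschitz system
$$\dot x=\chi(x,u)F(x,u),\qquad\dot u=\kappa(u-w(x)),\qquad (x,u)(0)=(x_0,p),$$
where $p\in\mathbb U$. At this stage $u(t)$ may leave $\mathbb U$. Since $\chi r_i\ge0$ everywhere,
$$\dot h_i=\chi r_i-\chi\,\alpha_i(h_i)\tag{6}$$
is nonnegative whenever $h_i<0$. Hence the state, denoted $x(t;p)$, stays in $\mathcal C$. Moreover,
$$u(t)=e^{\kappa t}\Big(p-\int_0^t\kappa e^{-\kappa s}w(x(s;p))\,ds\Big),\tag{7}$$
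so the solution exists for all $t\ge0$.

*Step 2: the initial input.* Let
$$\Psi(p)=\int_0^\infty\kappa e^{-\kappa s}w(x(s;p))\,ds.$$
This is an average of points of $\mathbb U$, so $\Psi$ maps $\mathbb U$ into itself. It is continuous, by continuous dependence on initial data and dominated convergence. Brouwer's theorem gives a fixed point $p$. For this $p$, (7) becomes
$$u(t)=\int_t^\infty\kappa e^{-\kappa(s-t)}w(x(s;p))\,ds\in\mathbb U\qquad(t\ge0).$$

*Step 3: $\chi=1$ along this solution.* Fix $i$ and put $\zeta(t)=r_i(x(t),u(t))$. This function is locally Lipschitz, and it is bounded because $(x,u)\in\mathcal C\times\mathbb U$. By (2), almost everywhere,
$$\frac d{dt}\ell_i(x,u)\le K+\kappa\big(r_i(x,u)-r_i(x,w(x))\big)\le K+\kappa(\zeta-\eta').$$
By (6), $\dot h_i\le\max\{\zeta,0\}$. Since $\alpha_i$ is increasing and $\Gamma$-Lipschitz,
$$\frac d{dt}\alpha_i(h_i(x))\le\Gamma\max\{\zeta,0\}.$$
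Adding the two bounds gives $\dot\zeta\le-\sigma$ at almost every time at which $\zeta<\varepsilon$. If $\zeta$ were ever below $\varepsilon$, it would remain so and tend to $-\infty$, contradicting boundedness. Thus $r_i\ge\varepsilon$ for all $i$ and $t$. It follows that $\chi=1$, and the solution satisfies (5). ∎

### B. A universal class $\mathcal K$ function

Define
$$\gamma^\star=\sqrt{2K\Big(1+\frac M\eta\Big)},$$
and for $\gamma>0$ consider the conditions
$$\ell_i(x,u)+\gamma\sqrt{h_i(x)}\ge0,\qquad\forall i\in\mathcal I.\tag{8}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let the boundary condition (3) hold with $\eta>0$. Then:*

1. *For each $x\in\mathcal C$, some $u\in\mathbb U$ satisfies (8) with $\gamma=\gamma^\star$. In particular, $\gamma^\star\sqrt s$ is universal for $(K,M,\eta)$.*
2. *Let admissible $\alpha_i$ give level $\eta$, and let $\gamma>\gamma^\star$. Replace $\alpha_i(s)$ by $\min\{\alpha_i(s),\gamma\sqrt s\}$ for $s\ge0$. The resulting functions are admissible and give a positive level.*
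3. *For $\gamma>\gamma^\star$, some smooth feedback with values in $\mathbb U$ satisfies (8) on $\mathcal C$. Every locally Lipschitz feedback that satisfies (8) on $\mathcal C$ renders $\mathcal C$ forward invariant.*

*Proof.* Suppose first that admissible $\alpha_i$ give level $\eta$. Fix $x_0\in\mathcal C$ and $\kappa>K/\eta$, and take the solution in Proposition 1. Fix $i$, and put $y=\dot h_i=\ell_i(x,u)$ and $a=K+\kappa M$. By (2), at almost every time at which $y\le0$,
$$\dot y\le K+\kappa\big(y-\ell_i(x,w(x))\big)\le a.$$
If $y(0)=-v<0$, then $y(t)\le-v+at$ up to the first zero of $y$, and hence on all of $[0,v/a]$. Therefore
$$0\le h_i(x(v/a))\le h_i(x_0)-\frac{v^2}{2a}.$$
So $\ell_i(x_0,u(0))\ge-\sqrt{2ah_i(x_0)}$, which also holds if $y(0)\ge0$. The input $u(0)$ is the same for all $i$, and it satisfies $r_i(x_0,u(0))>0$. Let $\kappa\downarrow K/\eta$ and take a convergent subsequence of these inputs. We obtain $u_0\in\mathbb U$ with
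$$\ell_i(x_0,u_0)+\min\big\{\alpha_i(h_i(x_0)),\,\gamma^\star\sqrt{h_i(x_0)}\big\}\ge0,\qquad\forall i\in\mathcal I.\tag{9}$$

If only (3) is known, Lemma 2 provides admissible functions for each level $\eta'\in(0,\eta)$. Apply (9) at level $\eta'$, let $\eta'\uparrow\eta$, and use compactness of $\mathbb U$ again. This proves Property 1).

For Property 2), the new functions agree with $\alpha_i$ near zero, so they are admissible. Choose $\bar u\in\mathbb U$ with $r_i(x_0,\bar u)\ge\eta$ for all $i$, and put $u_\lambda=(1-\lambda)u_0+\lambda\bar u$ for $\lambda\in(0,1]$. Then $r_i(x_0,u_\lambda)\ge\lambda\eta>0$. If $h_i(x_0)=0$, this also says that the $i$th inequality in (8) is strict. If $h_i(x_0)>0$, that inequality is strict at $u_0$, and hence at $u_\lambda$ for small $\lambda$. Thus $c(x_0)>0$ for the new functions. Continuity of $c$ and compactness of $\mathcal C$ give a positive level.

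For Property 3), choose $\eta'\in(0,\eta)$ with $\gamma^2>2K(1+M/\eta')$. By Lemma 2 and Property 2), (8) is strictly feasible on $\mathcal C$. Lemma 1 gives a smooth feedback $w$ that satisfies (8) strictly. If a locally Lipschitz feedback $\pi$ satisfies (8), then $(1-\lambda)\pi+\lambda w$ is strictly inward for $\lambda\in(0,1]$, so it renders $\mathcal C$ forward invariant. Let $\lambda\downarrow0$. Continuous dependence and closedness of $\mathcal C$ give the same conclusion for $\pi$. ∎

### C. A matching lower bound

We now construct a narrowing passage through which the state is forced to travel.

**Example 1.** Fix $K>0$, $0<\eta<M$, $0<d\le(M-\eta)/2$ and $\delta>0$. Put
$$\omega=\frac{\pi K}{2d},\qquad\mu=\frac{\eta+d}{M-d}\in(0,1],\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
Consider the planar system
$$\dot x=\omega Jx+ux,\qquad u\in\mathbb U=[-(M-d),\ \eta+d].$$
In the coordinates $x=e^z(\cos\omega\theta,\sin\omega\theta)$ it reads $\dot\theta=1$, $\dot z=u$, where $\theta$ is taken modulo $4d/K$. Let $q$ have period $4d/K$, with
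$$q(\theta)=\begin{cases}K\theta^2/2,&|\theta|\le d/K,\\ d^2/K-K(\theta-2d/K)^2/2,& d/K\le\theta\le3d/K.\end{cases}$$
Then $0\le q\le d^2/K$, $|q'|\le d$, and $q'$ is $K$-Lipschitz. Define
$$h_1=\delta+q(\theta)-\mu z,\qquad h_2=\delta+q(\theta)+z.$$
The safe set is the compact annulus $-(\delta+q)\le z\le(\delta+q)/\mu$.

To extend the barriers to the origin, replace $h_i$ by $\phi h_i-(1-\phi)$. Here $\phi$ is a smooth cutoff with values in $[0,1]$ that vanishes near the origin and equals one outside a small closed disc on which $h_2<0$. This changes neither $\mathcal C$ nor the barriers near $\mathcal C$, and Assumption 1 holds.

Near $\mathcal C$,
$$\ell_1=q'(\theta)-\mu u,\qquad\ell_2=q'(\theta)+u.$$
Hence $\ell_1\ge-\eta-2d\ge-M$ and $\ell_2\ge-M$. As $\dot\theta=1$ and $q'$ is $K$-Lipschitz, Assumption 2 holds.

The input $-(M-d)$ gives $\ell_1\ge\eta$ throughout $\mathcal C$, and the input $\eta+d$ gives $\ell_2\ge\eta$ throughout $\mathcal C$. Thus neither barrier alone needs any class $\mathcal K$ term. Moreover,
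$$h_1+\mu h_2=(1+\mu)(\delta+q),\qquad \ell_1+\mu\ell_2=(1+\mu)q'.\tag{10}$$
So at most one barrier is below $\delta$ at any state, and (4) holds. By Lemma 2, the barriers are robustly compatible with level $\eta$ for every $\delta>0$.

**Theorem 2.** *Let $K>0$ and $0<\eta<M$. Suppose that $\alpha$ is universal for $(K,M,\eta)$, even if only among instances with $n=N=2$ and $m=1$. Then*
$$\alpha\left(\frac{\eta v^2}{2K(M+\eta-v)}\right)\ge v,\qquad\forall v\in(0,M-\eta].\tag{11}$$
*Moreover:*

1. *$\liminf_{s\downarrow0}\alpha(s)/\sqrt s\ge\gamma^\star$. Hence $\gamma\sqrt s$ is universal if and only if $\gamma\ge\gamma^\star$, and no universal function is Lipschitz at zero.*
2. *If $\eta\le M/2$, then $\alpha(s)\ge\frac12\min\{\gamma^\star\sqrt s,M\}$ for all $s\ge0$.*
3. *There is no positive level that $\alpha$ gives on all these instances.*

*Proof.* Denote the argument of $\alpha$ in (11) by $s(v)$. In Example 1 take
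$$d=\frac{\eta v}{M+\eta-v}.$$
This is allowed, since $M+\eta-v\ge2\eta$ gives $d\le v/2\le(M-\eta)/2$. Put
$$\Lambda=1+\frac1\mu=\frac{M+\eta}{\eta+d}=\frac{M+\eta-v}{\eta},$$
so that $\Lambda d=v$.

Consider the state with $\theta=-d/K$ and $h_1=0$. There $q=d^2/(2K)$ and $q'=-d$. By (10),
$$h_2=\Lambda\Big(\delta+\frac{d^2}{2K}\Big)=\Lambda\delta+s(v),$$
so this state lies in $\mathcal C$. The first CBF condition requires $\ell_1\ge0$. By (10), this forces $\ell_2\le-\Lambda d=-v$. The second condition therefore requires $\alpha(\Lambda\delta+s(v))\ge v$. Letting $\delta\downarrow0$ proves (11).

The function $s(v)$ increases continuously from zero, and
$$\frac{v}{\sqrt{s(v)}}=\gamma^\star\sqrt{1-\frac v{M+\eta}}.$$
Letting $v\downarrow0$ and using Theorem 1 proves Property 1).

If $\eta\le M/2$, then (11) applies to all $v\in(0,M/2]$. The last identity gives $\alpha(s)\ge\gamma^\star\sqrt{s/2}$ for $s\le s(M/2)$. For larger $s$, monotonicity gives $\alpha(s)\ge M/2$. This proves Property 2).

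At $\theta=z=0$ we have $h_1=h_2=\delta$ and $\min\{\ell_1,\ell_2\}\le0$ for every input. Thus $c\le\alpha(\delta)$ there, and letting $\delta\downarrow0$ proves Property 3). ∎

A CBF condition holds for every input once $\alpha(h_i)\ge M$. Property 2) therefore shows that, for $\eta\le M/2$, Theorem 1 is within a factor of two of optimal wherever it restricts the input. The proof of (11) uses the first barrier only where it vanishes, so giving that barrier a different class $\mathcal K$ function does not help.

## IV. Discussions

### A. Linear gains and boundary layers

Theorem 2 rules out a universal linear gain. If the layer thickness $\delta$ is known, the gain $M/\delta$ gives compatibility, because the class $\mathcal K$ term then dominates outside the layer. This is the argument of [2, Sec. IV-A]. For thin layers, a much smaller gain suffices.

**Theorem 3.** *Let Assumptions 1 and 2 and the layer condition (4) hold with $\eta>0$, and let $\alpha_i(s)=ks$ with $k>0$. Then*
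$$\min_{x\in\mathcal C}c(x)\ge\min\{k\delta,\eta\}-\frac K{2k}.\tag{12}$$
*If $k\delta\le\eta$ and $M\ge\eta+2K/k$, equality holds for an instance with $n=N=2$ and $m=1$. Consequently, for $\delta\le2\eta^2/K$, the least gain that guarantees compatibility in terms of $K,\eta,\delta$ alone is $\sqrt{K/(2\delta)}$.*

*Proof.* Fix $\eta'\in(0,\eta)$ and $\delta'\in(0,\delta)$. Lemma 1 gives a smooth $w$ with $\ell_i(x,w(x))>\eta'$ on $\mathcal C\cap\{h_i\le\delta'\}$. This feedback is strictly inward, and its trajectory from $x_0\in\mathcal C$ satisfies $h_i(x(t))\ge\min\{\delta',\eta't\}$.

Put $T=1/k$ and $\bar u=T^{-1}\int_0^Tw(x(t))\,dt\in\mathbb U$. By (2), $\ell_i(x(t),u)\le\ell_i(x_0,u)+Kt$ for every fixed $u\in\mathbb U$. Hence
$$\min\{\delta',\eta'T\}\le h_i(x_0)+\int_0^T\ell_i\big(x(t),w(x(t))\big)\,dt\le h_i(x_0)+T\ell_i(x_0,\bar u)+\frac{KT^2}2.$$
Dividing by $T$ gives $c(x_0)\ge\min\{k\delta',\eta'\}-K/(2k)$. Letting $\delta'\uparrow\delta$ and $\eta'\uparrow\eta$ proves (12).

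For equality, take Example 1 with $d=K/k$. At $\theta=-1/k$ and $z=0$, (10) gives, for every input,
$$\frac{r_1+\mu r_2}{1+\mu}=q'+k(\delta+q)=k\delta-\frac K{2k}.$$

Finally, let $\delta\le2\eta^2/K$ and $k_0=\sqrt{K/(2\delta)}$. Then $k_0\delta\le\eta$, and the right side of (12) is increasing in $k$ and vanishes at $k_0$. For $k<k_0$ it is negative and is attained by the example. ∎

For $N=1$, we can maximize over $k$ in (12) separately at each state. This gives $\max_u\ell_1(x,u)\ge-\sqrt{2Kh_1(x)}$. The factor $1+M/\eta$ in Theorem 1 is thus due entirely to the interaction between barriers. For $\eta<M$, two barriers already require all of it, and further barriers require no more.

### B. Falsification for all class $\mathcal K$ functions at once

The upper bound on the robustness level in [2, Theorem 1] concerns the $\alpha_i$ supplied to the algorithm. Theorem 1 gives a bound that covers every choice. At a sampled state $x\in\mathcal C$, let $\gamma(x)$ be the least $\gamma\ge0$ for which (8) has a solution in $\mathbb U$. Computing it is a linear program when $\mathbb U$ is a polytope.

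If the program is infeasible, no admissible functions give a positive level. If $\gamma(x)^2>2K$, then $\gamma(x)\le\gamma^\star$ shows that every attainable level satisfies
$$\eta\le\frac{2KM}{\gamma(x)^2-2K}.$$
The sample need not lie on the boundary.

### C. Computational concerns

The termination bound in [2] uses a Lipschitz constant that includes the slopes of the $\alpha_i$. Since these slopes do not appear in Theorem 1, one might hope to remove them from the cost of verification as well. A hidden-bump argument, of the kind standard in Lipschitz optimization [17], shows that this is impossible.

**Proposition 2.** *Fix $K>0$ and $0<\eta<M$. Consider a deterministic checker that accesses the barriers only through their values and gradients at points of its choice. Suppose that, under Assumptions 1 and 2, it never accepts an instance that is incompatible for every choice of the $\alpha_i$. Then, for each $\delta\in(0,1]$, there is a planar two-barrier instance satisfying (4), and hence robustly compatible with level $\eta$, which it cannot accept with fewer than*
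$$Q=\Big\lfloor\frac{M-\eta}{\sqrt{12K\delta}}\Big\rfloor$$
*samples. This remains true if the checker is given a suitable Lipschitz bound for the gradients, independent of $\delta$.*

*Proof.* Assume $Q\ge1$. Use the dynamics of Example 1 with $d=(M-\eta)/2$, and take $h_1=\delta-z$ and $h_2=\delta+z$, with a fixed cutoff near the origin. As in Example 1, Assumptions 1 and 2 and condition (4) hold.

Put $d'=\sqrt{3K\delta}$, so that $Q=\lfloor d/d'\rfloor$ and $d'\le d$. The plane contains $Q$ disjoint open sectors of $\theta$-width $4d'/K$. If the checker accepts after fewer than $Q$ samples, one of them contains no sample.

Let $b(\theta)$ vanish outside this sector. Inside it, let $b$ be one period of $q$, from minimum to minimum, with $d'$ in place of $d$. Then $|b'|\le d$, $b'$ is $K$-Lipschitz, and $\max b=3\delta$. Replace $h_2$ by $\delta+z-b(\theta)$ before applying the cutoff. The assumptions still hold and all samples are unchanged, so the checker accepts again.

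However, at a state with $z=\delta$, $b=2\delta$ and $b'>0$, both barriers vanish and $\ell_1+\ell_2=-b'<0$. No choice of the $\alpha_i$ gives compatibility there, which is a contradiction. The bounds on $b$, $b'$ and the Lipschitz constant of $b'$ are uniform in $\delta\le1$, which proves the last claim. ∎

## V. Case studies

In this section we apply the results to a fixed system with quadratic barriers. All bounds are computed analytically.

**Example 2.** Let $\dot x=Jx+ux$ with $|u|\le1$, and let
$$h_1=\|x\|^2-1,\qquad h_2=2+\epsilon+x_1-\|x\|^2,\qquad 0<\epsilon\le0.1.$$
The safe set lies between two circles that nearly touch at $(-1,0)$. With $p(x)=2\|x\|^2-x_1$,
$$\ell_1=2u\|x\|^2,\qquad\ell_2=-x_2-u\,p(x).$$
On $\mathcal C$ we have $1\le\|x\|\le2.04$ and $1\le p=\|x\|^2+2+\epsilon-h_2\le6.27$. Thus $M=9$ is valid. The derivatives of $\ell_1$ and $\ell_2$ along $F(x,v)$ are
$$4uv\|x\|^2\qquad\text{and}\qquad-x_1-(u+v)x_2-uv\big(2\|x\|^2+p\big).$$
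They are at most $16.7$ and $19.2$, respectively, so $K=20$ is valid.

Since $x_1\ge-\|x\|\ge-1-h_1/2$, we have $h_2\ge\epsilon-3h_1/2$. Hence at most one barrier is below $\delta=0.4\epsilon$. The input $u=1$ gives $\ell_1\ge2$ on $\mathcal C$. Where $h_2<\delta$, the input $u=-1$ gives $\ell_2\ge\|x\|^2-\|x\|+2\ge2$. So (4) holds with $\eta=2$, and $\gamma^\star=\sqrt{220}<15$. By Theorem 1, the function $15\sqrt s$ gives compatibility for every $\epsilon\in(0,0.1]$.

**Example 3.** Keep the same system and take $\alpha_i(s)=ks$. On the unit circle the first condition forces $u\ge0$, so the second requires $k(1+\epsilon+x_1)\ge x_2$. At the point with $x_1=-1/(1+\epsilon)$ and $x_2>0$, this becomes
$$k\ge\frac1{\sqrt{\epsilon(2+\epsilon)}}.$$
Theorem 3 shows that $k=5/\sqrt\epsilon$ suffices, which is the correct order. For $\epsilon=10^{-6}$, every gain below $707$ fails and Theorem 3 certifies the gain $5000$. The domination argument gives $M/\delta=2.25\times10^7$.

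## VI. Conclusions

We have determined how far the class $\mathcal K$ functions can be eliminated from compatibility checking under Assumptions 1 and 2. A robustness level $\eta$ on the boundary guarantees compatibility with $\sqrt{2K(1+M/\eta)s}$, independently of the dimensions, the number of barriers and the width of the passages. For $\eta<M$, neither the exponent nor the constant can be improved. In that range, no fixed function retains a uniform positive level, and no deterministic sampling method has a cost bounded in terms of $K$, $M$ and $\eta$ alone.

Two questions remain open. One is the exact lower envelope of the universal functions away from zero, which we have located within a factor of two for $\eta\le M/2$. The other is the corresponding law for high-order CBFs, where the class $\mathcal K$ functions also change the certified set.

## References

[1] A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath, and P. Tabuada, "Control barrier functions: Theory and applications," *European Control Conference*, 2019.

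[2] X. Tan and D. V. Dimarogonas, "Compatibility checking of multiple control barrier functions for input constrained systems," *IEEE Conference on Decision and Control*, 2022. arXiv:2209.02284.

[3] S. S. Mousavi, X. Tan, and A. D. Ames, "From vertices to convex hulls: Certifying set-wise compatibility for CBF constraints," arXiv:2601.12885.

[4] M. Spiller, E. Isbono, and P. Schitz, "Feasibility of multiple robust control barrier functions for bounding box constraints," arXiv:2503.18524.

[5] P. Mestres and J. Cortés, "Converse theorems for certificates of safety and stability," arXiv:2406.14823.

[6] V. Freire, S. Jafarpour, and M. M. Nicotra, "Robust dynamic safety margins are robust control barrier functions," arXiv:2610.37900.

[7] A. Alan and B. De Schutter, "Uniform feasibility for smoothed backup control barrier functions," arXiv:2511.13499.

[8] J. Zeng, B. Zhang, Z. Li, and K. Sreenath, "Safety-critical control using optimal-decay control barrier function with guaranteed point-wise feasibility," *American Control Conference*, 2021.

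[9] J. Breeden and D. Panagou, "Compositions of multiple control barrier functions under input constraints," arXiv:2210.01354.

[10] P. Ong, D. E. J. van Wijk, M. de Sa, J. W. Burdick, and A. D. Ames, "SafeSpace: Aggregating safe sets from backup control barrier functions under input constraints," arXiv:2604.03536.

[11] R. Lin, F. Pasqualetti, and M. Egerstedt, "On the degree of safety: Beyond safe or unsafe with control barrier functions," arXiv:2609.03319.

[12] G. Glaeser, "Racine carrée d'une fonction différentiable," *Annales de l'Institut Fourier*, vol. 13, 1963.

[13] Z. Artstein, "Stabilization with relaxed controls," *Nonlinear Analysis*, vol. 7, 1983.

[14] A. D. Ames, G. Notomista, Y. Wardi, and M. Egerstedt, "Integral control barrier functions for dynamically defined control laws," arXiv:2006.16936.

[15] W. W. Hager, "Lipschitz continuity for constrained processes," *SIAM Journal on Control and Optimization*, vol. 17, 1979.

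[16] I. A. Shvartsman and R. B. Vinter, "Regularity properties of optimal controls for problems with time-varying state and control constraints," *Nonlinear Analysis*, vol. 65, 2006.

[17] F. Bachoc, T. Cesari, and S. Gerchinovitz, "Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates," arXiv:2102.01977.
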